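# REDUNDANCY AND A HELLY THEOREM FOR INFINITE SYSTEMS OF VARIATIONAL INEQUALITIES WITH INVERSE-STRONGLY ACCRETIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two inverse-strongly accretive mappings on a sunny nonexpansive retract define a system of variational inequalities for each pair of steps $(\lambda,\mu)$. We ask which members of a family of such systems follow from the others. The spaces are uniformly convex and 2-uniformly smooth, and the steps lie in a compact subset of the usual open range. For a family with a common solution, we determine which nonempty subfamilies can be the exact set of systems solved by a point. All of them occur in the Euclidean plane. If $\mu$ takes $k$ values, we prove a Helly theorem with the optimal number $k+1$, independently of the dimension. Finally, we characterize the step sequences for which the algorithm of Luo and Wang converges to a common solution for all such consistent data and all permitted averaging coefficients.

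**Keywords:** system of variational inequalities; inverse-strongly accretive mapping; sunny nonexpansive retraction; Helly number.

**2000 AMS Subject Classification:** 47J20, 47H06, 47H09, 52A35.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $Q$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. For an accretive mapping $A:C\to E$, the solutions of the variational inequality
$$\langle Ax,J(w-x)\rangle\ge0\qquad(w\in C)$$
are the fixed points of $Q(I-\lambda A)$, whatever the step $\lambda>0$ [2].

With two mappings $A,B$, the steps become part of the problem. For $p=(\lambda,\mu)$, one seeks $x,y\in C$ with
$$
\begin{cases}
\langle \lambda Ay+x-y,J(w-x)\rangle\ge0 & (w\in C),\\
\langle \mu Bx+y-x,J(w-y)\rangle\ge0 & (w\in C).
\end{cases}\tag{1}
$$
Equivalently, $y=Q(x-\mu Bx)$ and $x$ belongs to the fixed point set $F(p)$ of
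$$S_p=Q(I-\lambda A)Q(I-\mu B).$$
Verma [3] considered the case $A=B$. The general system was studied by Ceng, Wang and Yao [4] in Hilbert spaces, and by Qin, Cho and Kang [5] in Banach spaces.

Luo and Wang [1] take a whole sequence $p_n=(\lambda_n,\mu_n)$. Given a nonexpansive $T:C\to C$, they assume that $F=\operatorname{Fix}T\cap\bigcap_nF(p_n)$ is nonempty. The companion point $y$ of an element of $F$ may depend on $n$. Their algorithm is
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta Tx_n+(1-\delta)S_{p_n}x_n\big),\tag{2}$$
where $0<\delta<1$, the coefficients lie in $[0,1]$, and

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $p_{n+1}-p_n\to0$.

All these systems are built from the same $A$, $B$ and $C$, which suggests a question.

*If the systems have a common solution, which of them are consequences of the others?*

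We answer it in uniformly convex, 2-uniformly smooth spaces, for steps in a compact subset of the open range (4) below. Group the systems into rows according to the value of $\mu$. Theorem 3.1 shows that the systems solved by any given point form either a closed union of complete rows, or a closed set on which the ratio $\mu/\lambda$ is extremal up to an error quadratic in $\mu$. There is no other restriction. Consequently, in a compact family, one system from each row implies all the others, apart from at most two exceptional choices.

Theorem 3.5 concerns the existence of a common solution. If there are $k$ rows, it suffices that every $k+1$ systems have one. Unlike the classical Helly theorem, this needs neither finite dimension nor compact solution sets. Theorem 3.6 finds the exact condition that should replace (C4). It shows in particular that the convergence theorem of [1] requires a further hypothesis, even in $\mathbb R^2$.

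The closest work we know on the dependence of cycles on their steps is that of Baillon, Combettes and Cominetti [6] and of Cominetti, Roshchina and Williamson [7]. It concerns the limit as a common step tends to zero, rather than implications between different steps. For anchored iterations of general nonexpansive families, sufficient conditions include cyclic control [8] and suitable convergence to a mapping whose fixed points are assumed to be the common ones [9]. Our condition is necessary as well as sufficient for the family $S_p$, and it allows some of the systems never to recur, even approximately.

## 2. Preliminaries

From now on $E$ is uniformly convex and 2-uniformly smooth. By [10], there is $K>0$ with
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2.\tag{3}$$
In Euclidean spaces we take $K=1$. A convex function with such a quadratic upper bound has a Lipschitz gradient, so $J$ is Lipschitz.

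A mapping $A$ is *$\alpha$-inverse-strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. It is then $1/\alpha$-Lipschitz.

Let $P\subset(0,\infty)^2$ be nonempty and compact. We call the data $(E,C,A,B)$ *admissible* if $C$ is a nonempty closed convex sunny nonexpansive retract of $E$, the mappings $A,B:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive, and
$$P\subset(0,\alpha/K^2)\times(0,\beta/K^2).\tag{4}$$
All data below are admissible. For $L\subset P$ put $F(L)=\bigcap_{p\in L}F(p)$. The data are *consistent* if $F(P)\ne\emptyset$.

By (3),
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ax-Ay\|^2,\tag{5}$$
and similarly for $B$. Hence each $S_p$ is nonexpansive. The paper [1] also allows smoothness of order $q<2$. We do not, since its version of (5) uses $\|x-y\|^{q-2}\ge(\alpha\|Ax-Ay\|)^{q-2}$, and this inequality is reversed when $q<2$.

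We always write $p=(\lambda,\mu)$ and $p'=(\lambda',\mu')$. Nonexpansiveness gives
$$\|S_px-S_{p'}x\|\le|\mu-\mu'|\,\|Bx\|+|\lambda-\lambda'|\,\|AQ(x-\mu'Bx)\|.\tag{6}$$
Therefore $F(L)=F(\overline L)$, and the *trace* $\{p\in P:x\in F(p)\}$ of any $x\in C$ is closed.

For $x\in C$, consider the convex cone
$$N(x)=\{\nu\in E:\langle\nu,J(w-x)\rangle\le0\text{ for all }w\in C\}.$$
Then $Q(x+\nu)=x$ if and only if $\nu\in N(x)$; see [11]. The definition shows that $N$ is accretive:
$$\langle\nu-\nu',J(x-x')\rangle\ge0\qquad(\nu\in N(x),\ \nu'\in N(x')).$$
In particular, $\|Qv-Qw\|^2\le\langle v-w,J(Qv-Qw)\rangle$. Moreover,
$$x\in F(p)\iff y-x-\lambda Ay\in N(x),\quad\text{where }y=Q(x-\mu Bx).\tag{7}$$
For fixed $x$ and $\mu$, the values of $\lambda$ satisfying (7) form an interval.

**Definition 2.1.** Put $r(p)=\mu/\lambda$, and let $Y(L)$ be the set of second coordinates of the points of $L$. A *row* of $P$ is the set of all its points with a given second coordinate in $Y(P)$. A nonempty closed set $M\subset P$ is an *edge* if, for some $\sigma\in\{-1,1\}$ and $c\ge0$,
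$$\sigma\big(r(p)-r(p')\big)\le c(\mu-\mu')^2\qquad(p\in P,\ p'\in M).\tag{8}$$

An edge meets each row at most once, at the point where $\sigma r$ is largest. Thus at most two edges meet every row. On an edge we have $|r(p)-r(p')|\le c(\mu-\mu')^2$.

**Lemma 2.2** (Kirszbraun [12], applied to $I-2\alpha A$). *An $\alpha$-inverse-strongly accretive mapping from a subset of Euclidean $\mathbb R^d$ into $\mathbb R^d$ extends to one on $\mathbb R^d$ with the same constant.*

**Lemma 2.3** (Bruck [13]). *Let $V_j:C\to C$ be nonexpansive mappings with a common fixed point, and let $c_j>0$ with $\sum c_j=1$. Then $\sum c_jV_j$ is nonexpansive, and its fixed point set is $\bigcap_j\operatorname{Fix}V_j$.*

**Lemma 2.4** (Reich [14]). *Let $V:C\to C$ be nonexpansive with $D=\operatorname{Fix}V\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q_D$ of $C$ onto $D$. For $u\in C$, the solutions of $z_t=tu+(1-t)Vz_t$ converge to $z=Q_Du$ as $t\downarrow0$.*

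We use the following standard consequence. If $(w_k)\subset C$ is bounded and $w_k-Vw_k\to0$, then
$$\limsup_k\langle u-z,J(w_k-z)\rangle\le0.\tag{9}$$
Indeed, expanding $\|z_t-w_k\|^2$ gives
$$t\langle u-z_t,J(w_k-z_t)\rangle\le\|w_k-Vw_k\|\,\|z_t-w_k\|.$$
Let $k\to\infty$, divide by $t$, and let $t\downarrow0$.

The next lemma is the usual equality argument for strongly nonexpansive mappings; compare [15].

**Lemma 2.5.** *Let $z,x\in F(p)$, $e=x-z$ and $y=Q(z-\mu Bz)$. Then*
$$Bx=Bz,\qquad Q(x-\mu Bx)=y+e,\qquad A(y+e)=Ay.$$

**Proof.** Put $y'=Q(x-\mu Bx)$. By (5),
$$\|e\|^2\le\|y'-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ay'-Ay\|^2,$$
$$\|y'-y\|^2\le\|e\|^2-2\mu(\beta-K^2\mu)\|Bx-Bz\|^2.$$
Thus $Ay'=Ay$, $Bx=Bz$ and $\|y'-y\|=\|e\|$. Since $Bx=Bz$, we also have $\|y'-y\|^2\le\langle e,J(y'-y)\rangle$. Strict convexity yields $y'-y=e$. ∎

In a Hilbert space the following lemma is immediate, and is an instance of paramonotonicity [16]. When $J$ is nonlinear, we obtain it by dilating the retraction.

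**Lemma 2.6.** *Let $z,x\in C$ and $\nu\in N(z)$. Then $\nu\in N(x)$ if and only if $\langle\nu,J(x-z)\rangle=0$.*

**Proof.** Necessity follows from the definition of $N$. For sufficiency, translate so that $z=0$, and assume $x\neq0$.

For $t>1$, the mapping $Q_tw=tQ(w/t)$ is the sunny nonexpansive retraction onto $tC\supset C$. It satisfies $Q_t\nu=0$ and $Q_t(tx)=tx$. Put $w_t=Q_t(x+\nu)$. Then $\|w_t\|\le\|x\|$, and (3) gives
$$\|tx-w_t\|^2\le\|(t-1)x-\nu\|^2\le(t-1)^2\|x\|^2+2K^2\|\nu\|^2.$$
Hence $\|tx-w_t\|\le(t-1)\|x\|+o(1)$ as $t\to\infty$, and
$$\langle w_t,Jx\rangle=t\|x\|^2-\langle tx-w_t,Jx\rangle\ge\|x\|^2-o(1).$$
It follows that $\|w_t+x\|\to2\|x\|$, so $w_t\to x$ by uniform convexity. For $w\in C$ we have $\langle x+\nu-w_t,J(w-w_t)\rangle\le0$. In the limit, $\langle\nu,J(w-x)\rangle\le0$. ∎

The main point of the last lemma is that the same number $s$ governs every row.

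**Lemma 2.7.** *Let $z\in F(P)$, let $M$ be the trace of $x\in C$, and put $s=-\langle Bz,J(x-z)\rangle$.*

*(i) If $s=0$, then $M$ is a union of rows.*

*(ii) There is $c\ge0$ such that $s\big(r(p)-r(p')\big)\le c(\mu-\mu')^2$ for all $p\in P$ and $p'\in M$.*

**Proof.** Put $e=x-z$, $b=-Bz$ and
$$y_\mu=Q(z+\mu b),\qquad a_\mu=Ay_\mu,\qquad \xi_\mu=z+\mu b-y_\mu\in N(y_\mu).$$
These three vectors are Lipschitz functions of $\mu$. By (7), for every $p\in P$ the vector $\nu_p=\mu b-\xi_\mu-\lambda a_\mu$ belongs to $N(z)$. Hence
$$\langle\nu_p,Je\rangle=\mu s-\langle\xi_\mu,Je\rangle-\lambda\langle a_\mu,Je\rangle\le0.\tag{10}$$

Let $p'\in M$. Lemma 2.5 gives
$$Bx=-b,\qquad Q(x+\mu'b)=y_{\mu'}+e,\qquad A(y_{\mu'}+e)=a_{\mu'}.$$
Thus $\xi_{\mu'}$ also belongs to $N(y_{\mu'}+e)$, and $\langle\xi_{\mu'},Je\rangle=0$ by Lemma 2.6.

If $p$ is in the row of $p'$, then $S_px=Q(x+\nu_p)$. By Lemma 2.6 and (10), such a point $p$ belongs to $M$ exactly when $\langle a_{\mu'},Je\rangle=s\,r(p)$. Taking $p=p'$, we obtain
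$$\langle a_{\mu'},Je\rangle=s\,r(p').$$
So a point $p$ of this row belongs to $M$ exactly when $s\,r(p)=s\,r(p')$. This proves (i).

Now let $p\in P$ be arbitrary, and put $d=y_{\mu'}-y_\mu$. Accretivity of $A$ and of $N$ at the points $y_{\mu'}+e$ and $y_\mu$ gives
$$\langle a_{\mu'}-a_\mu,J(e+d)\rangle\ge0,\qquad\langle\xi_{\mu'}-\xi_\mu,J(e+d)\rangle\ge0.$$
Each of $a_{\mu'}-a_\mu$, $\xi_{\mu'}-\xi_\mu$ and $J(e+d)-Je$ has norm $O(|\mu-\mu'|)$. Therefore, with $c_1$ independent of $p$ and $p'$,
$$\langle a_\mu,Je\rangle\le s\,r(p')+c_1(\mu-\mu')^2,\qquad\langle\xi_\mu,Je\rangle\le c_1(\mu-\mu')^2.$$
Dividing (10) by $\lambda$ yields
$$s\,r(p)\le s\,r(p')+c_1(1+1/\lambda)(\mu-\mu')^2.$$
Since $1/\lambda$ is bounded on $P$, this proves (ii). ∎

## 3. Main results

**Theorem 3.1.** *Let $P\subset(0,\infty)^2$ be compact and let $\emptyset\ne M\subset P$. The following are equivalent.*

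*(a) $M$ is the trace of a point for some consistent admissible data.*

*(b) $M$ is a closed union of rows or an edge.*

*(c) $M$ is the trace of a point for some consistent admissible data in the Euclidean plane, with $C$ a cone and $B$ constant.*

**Proof.** Clearly (c) implies (a). Traces are closed, so Lemma 2.7 shows that (a) implies (b). Assume (b). If $M$ is an edge, take $\sigma$ and $c$ from (8). Otherwise take $\sigma=c=0$, so that (8) still holds.

**Step 1.** We represent $M$ as a contact set. Put
$$\psi(t)=\min_{p'\in M}\big\{\sigma r(p')+(c+1)(t-\mu')^2\big\}.$$
This function has a Lipschitz constant $\ell$ on $Y(P)$. We claim that
$$\sigma r(p)\le\psi(\mu)\ \text{ for }p\in P,\quad\text{with equality exactly when }p\in M.\tag{11}$$
By (8), at $t=\mu$ the expression in braces is at least $\sigma r(p)+(\mu-\mu')^2$. This gives the inequality, and the choice $p'=p$ gives equality on $M$.

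Conversely, if equality holds, a minimizer $p'$ satisfies $\mu'=\mu$ and $\sigma r(p')=\sigma r(p)$. When $\sigma\ne0$, this means $p=p'$. When $\sigma=0$, the whole row of $p'$ lies in $M$. So (11) holds. It implies
$$\psi(\mu)-\psi(\mu')\le(c+1)(\mu-\mu')^2\qquad(\mu'\in Y(M)).\tag{12}$$

**Step 2.** We construct the data. Fix $\alpha$ and $\beta$ so large that (4) holds. For constants $\varepsilon,R>0$, put
$$b=(1,\varepsilon\sigma),\qquad e=(0,1),\qquad a_\mu=\Big(R+\frac{\mu}{2\alpha},\ \varepsilon\psi(\mu)\Big).$$
Let $C$ be the convex cone generated by $b$ and $e$, and let $B\equiv-b$. Prescribe
$$A(\mu b)=a_\mu\quad(\mu\in Y(P)),\qquad A(e+\mu b)=a_\mu\quad(\mu\in Y(M)).$$
The difference of two points of this domain, taken in a suitable order, is $(\mu'-\mu)b+\tau e$, where either $\tau=0$, or $\tau=1$ and $\mu'\in Y(M)$. By (12),
$$
\begin{aligned}
&\langle a_{\mu'}-a_\mu,(\mu'-\mu)b+\tau e\rangle-\alpha\|a_{\mu'}-a_\mu\|^2\\
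&\qquad\ge\Big(\frac1{4\alpha}-\varepsilon^2\ell-\varepsilon(c+1)-\alpha\varepsilon^2\ell^2\Big)(\mu-\mu')^2.
\end{aligned}
$$
Fix $\varepsilon$ so small that the bracket is positive. For any $R$, Lemma 2.2 extends $A$ to an $\alpha$-inverse-strongly accretive mapping of the plane.

**Step 3.** We compute the traces of $0$ and $e$. Since $C+\mu b\subset C$, condition (7) becomes
$$w\in F(p)\iff r(p)b-A(w+\mu b)\in N(w).\tag{13}$$
Put $\nu_p=r(p)b-a_\mu$, and choose $R$ so large that $\langle\nu_p,b\rangle\le0$ on $P$. By (11),
$$\langle\nu_p,e\rangle=\varepsilon\big(\sigma r(p)-\psi(\mu)\big)\le0.$$
Thus $\nu_p\in N(0)$ for all $p\in P$, and $0\in F(P)$. By (11) and Lemma 2.6, $\nu_p\in N(e)$ exactly when $p\in M$.

If $p\in M$, then $A(e+\mu b)=a_\mu$, so $e\in F(p)$. Conversely, if $e\in F(p)$, then Lemma 2.5 gives $A(e+\mu b)=a_\mu$. Hence $\nu_p\in N(e)$ and $p\in M$. The trace of $e$ is therefore $M$. ∎

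Call a nonempty set $L\subset P$ *determining* if $F(L)=F(P)$ for all consistent admissible data.

**Corollary 3.2.** *A nonempty set $L\subset P$ is determining if and only if either $\overline L=P$, or $\overline L$ meets every row and is not an edge.*

*A finite determining set exists exactly when $P$ has finitely many rows. If there are $k$ rows, its least possible size is $k$, unless $P$ has exactly $k+1$ points, in which case it is $k+1$.*

**Proof.** By Theorem 3.1, $L$ is determining exactly when $\overline L$ is contained in no proper subset of $P$ that is an edge or a closed union of rows. If $\overline L$ misses a row, the union of the rows that it meets is such a subset. If $\overline L$ meets every row, then no proper union of rows contains it, and any edge containing it equals it. This proves the first assertion, and shows that a finite determining set must meet every row.

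Suppose there are $k$ rows. The case $|P|=k$ is clear. If $|P|=k+1$, every choice of one point per row satisfies (8) for a suitable $\sigma$ and large $c$, so all $k+1$ points are needed.

If $|P|\ge k+2$, then some row has at least three points or two rows have at least two. In the first case, choose a point that is not an endpoint of its row. In the second, choose the largest ratio in one of the two rows and the smallest in the other. Adding one point from each remaining row gives a set of $k$ points that is not an edge. ∎

**Example 3.3.** (a) Let $P=X\times Y$, where $X,Y\subset(0,\infty)$ are compact and $X$ has more than one point. If $Y$ is infinite, every column $\{\lambda\}\times Y$ is determining. Indeed, on it $|r(p)-r(p')|=|\mu-\mu'|/\lambda$, which is not $O((\mu-\mu')^2)$. If $Y$ is finite, the two outer columns are edges and are not determining.

(b) For $\theta>0$, let $L$ consist of the points with $\mu=1+1/n$ and $r=1+n^{-\theta}$. Form $P$ from $\overline L$ by adding the point with $r=3$ to each row. Then $\overline L$ is an edge exactly when
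$$|n^{-\theta}-m^{-\theta}|\le c(1/n-1/m)^2$$
for some $c$ and all $m,n$. Taking $m=n+1$ shows that this requires $\theta\ge3$. The mean value theorem and the bound $1/n-1/m\ge1/(2n^2)$ for $m>n$ give the converse. Thus $L$ is determining if and only if $\theta<3$.

**Remark 3.4.** The implications between rows come from consistency. Let $L$ be compact and nonempty, and let $p^*=(\lambda^*,\mu^*)$. The inclusion $F(L)\subset F(p^*)$ holds for *all* data admissible for $L\cup\{p^*\}$ if and only if $p^*$ lies on a horizontal segment, possibly degenerate, with endpoints in $L$.

Sufficiency follows from (7). If there is no such segment, choose $\sigma=\pm1$ with $\sigma r(p^*)>\sigma r(p)$ for all $p\in L$ having $\mu=\mu^*$. By compactness, for small $\eta>0$ and large $c$ the function
$$\psi(t)=\sigma r(p^*)-\eta+c|t-\mu^*|$$
satisfies $\sigma r(p)\le\psi(\mu)$ on $L$. Repeat the construction in Theorem 3.1 with this $\psi$, prescribing $A$ only at the points $\mu b$. Then $0\in F(L)\setminus F(p^*)$.

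**Theorem 3.5.** *Let the data be admissible for $P$, and let $L\subset P$ be any set such that $Y(L)$ has $k$ elements, where $1\le k<\infty$. If $F(G)\neq\emptyset$ for every nonempty $G\subset L$ with at most $k+1$ elements, then $F(L)\ne\emptyset$. For every $k$, the statement becomes false if $k+1$ is replaced by $k$.*

**Proof. Step 1.** Every finite subfamily has a common solution.

Otherwise take a minimal finite $G\subset L$ with $F(G)=\emptyset$. Then $|G|\ge k+2$. No row of $G$ contains three points, because by (7) the middle one could be removed. Hence $G$ has two distinct rows $\{p_1,q_1\}$ and $\{p_2,q_2\}$, labelled so that $r(p_i)<r(q_i)$. Choose $x_i\in F(G\setminus\{q_i\})$. Then $x_i\notin F(q_i)$.

Apply Lemma 2.7 to the family $\{p_1,q_1\}$, with $z=x_2$ and $x=x_1$. The trace is $\{p_1\}$. Part (i) gives $s\ne0$, and part (ii) gives $s\le0$. Therefore
$$\langle Bx_2,J(x_1-x_2)\rangle>0.$$
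The other row gives $\langle Bx_1,J(x_2-x_1)\rangle>0$ in the same way. Both points lie in $F(p_1)$, so $Bx_1=Bx_2$ by Lemma 2.5. Since $J$ is odd, the two inequalities contradict each other.

**Step 2.** Suppose $L$ is infinite. Choose a finite $G\subset L$ that meets every row and contains two points of one row. For any $p\in L$, the family $G\cup\{p\}$ is consistent by Step 1, and $G$ is not an edge of it. Corollary 3.2 gives $F(G)\subset F(p)$. Hence $F(L)=F(G)\ne\emptyset$.

**Step 3.** The number $k+1$ is optimal.

Let $L$ be any set of $k+1$ points with $Y(L)=\{\mu_1,\dots,\mu_k\}$, and choose $\alpha,\beta$ satisfying (4) for $L$. Let $b,e_1,\dots,e_k$ be an orthonormal basis of $\mathbb R^{k+1}$. Take $R>\max_Lr$ and put
$$a_i=\Big(R+\frac{\mu_i}{2\alpha}\Big)b+\varepsilon e_i,\qquad\nu_p=r(p)b-a_i\quad\text{for $p$ in row $i$}.$$
Fix $\varepsilon>0$ so small that
$$\langle a_i-a_j,(\mu_i-\mu_j)b\rangle>\alpha\|a_i-a_j\|^2\qquad(i\ne j).$$

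Two of the vectors $\nu_p$ differ by a nonzero multiple of $b$. Their total span therefore contains $b$ and every $e_i$, so they form a basis. For $\eta>0$ and $q\in L$, define $x_q$ by
$$\langle\nu_q,x_q\rangle=-\eta,\qquad\langle\nu_p,x_q\rangle=0\quad(p\ne q).$$
For small $\eta$, the assignment $A(x_q+\mu_ib)=a_i$ is well defined and $\alpha$-inverse-strongly accretive. Extend it by Lemma 2.2. Put $B\equiv-b$ and
$$C=\Big\{w:\ \langle\nu_p,w\rangle\le0\ \text{ for all }p\in L,\quad\sum_{p\in L}\langle\nu_p,w\rangle\le-\eta\Big\}.$$

Since $\langle\nu_p,b\rangle<0$, we have $C+\mu_ib\subset C$, and (13) applies. It gives $x_q\in F(L\setminus\{q\})$ for every $q$. Suppose $w\in F(L)$. For each $p$, compare $w$ with some $x_q$, $q\ne p$. Lemma 2.5 gives $\nu_p\in N(w)$, so $\langle\nu_p,w\rangle=\langle\nu_p,x_q\rangle=0$. Summing over $p$ contradicts $w\in C$. ∎

We now return to algorithm (2). A set of positive integers is *syndetic* if, for some $N$, it meets every block of $N$ consecutive positive integers. When $F\ne\emptyset$, the retraction $Q_F$ exists by Lemmas 2.3 and 2.4.

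**Theorem 3.6.** *Let $(p_n)$ have compact closure $P$ in $(0,\infty)^2$. The following are equivalent.*

*(a) For all admissible data, all nonexpansive $T$ with $F\ne\emptyset$, all $u\in C$ and $\delta\in(0,1)$, and all coefficients satisfying (C1)–(C3), the sequence (2) converges strongly to $Q_Fu$.*

*(b) In all such cases with $E$ the Euclidean plane and $T=I$, the sequence (2) converges to a point of $F$.*

*(c) The following two conditions hold.*

- *(R1) For every $m$ and every $\varepsilon>0$, the set $\{n:|\mu_n-\mu_m|<\varepsilon\}$ is syndetic.*
- *(R2) For each of the at most two edges $M\ne P$ that meet every row, there is $\varepsilon>0$ such that $\{n:\operatorname{dist}(p_n,M)\ge\varepsilon\}$ is syndetic.*

**Proof.** Clearly (a) implies (b).

**Step 1.** We show that (b) implies (c).

If (R1) fails for $m$ and $\varepsilon$, put $M=\{p\in P:|\mu-\mu_m|\ge\varepsilon\}$. If (R2) fails, let $M$ be an edge for which it fails. In either case $M$ is a nonempty proper subset of $P$ as in Theorem 3.1(b). Moreover, there are successive disjoint blocks $I_j$ of $j$ consecutive integers on which $\operatorname{dist}(p_n,M)\le j^{-2}$.

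By Theorem 3.1, there are consistent planar data and a point $u$ with trace $M$. In particular, $u\notin F$. Take $T=I$ and $\delta=\beta_n=1/2$. Let $\alpha_n=1/(2j)$ on $I_j$ and $\alpha_n=1/(2n)$ elsewhere, and put $\gamma_n=1/2-\alpha_n$. Conditions (C1)–(C3) hold.

By (6), $\|S_{p_n}u-u\|\le c\operatorname{dist}(p_n,M)$ for some $c$. Thus
$$\|x_{n+1}-u\|\le(1-\alpha_n)\|x_n-u\|+c\operatorname{dist}(p_n,M).$$
If $m_j$ is the first index of $I_j$, it follows that
$$\|x_{m_j+j}-u\|\le e^{-1/2}\|x_{m_j}-u\|+c/j.$$
The only possible limit of $(x_n)$ is therefore $u$, and (b) fails.

**Step 2.** Assume (c), and take any data as in (a). We select a subsequence by an argument in the spirit of Maingé [17].

Put $z=Q_Fu$, $d_n=\|x_n-z\|^2$ and $h_n=\langle u-z,J(x_n-z)\rangle$. Induction gives $\|x_n-z\|\le\|u-z\|$. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,J(v+w)\rangle$ gives
$$d_{n+1}\le(1-\alpha_n)d_n+2\alpha_nh_{n+1}.$$

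Suppose that $D=\limsup d_n>0$. Call $n$ *marked* if $h_n\ge D/4$. If $n+1$ is not marked, then
$$d_{n+1}-D/2\le(1-\alpha_n)(d_n-D/2).$$
There are infinitely many marked indices, since otherwise (C2) would give $D\le D/2$. Also $d_n\le\max\{D/2,d_m\}$, where $m$ is the last marked index not exceeding $n$. Hence there are marked indices $n_k\to\infty$ with $d_{n_k}\to D$. By a diagonal argument, we may assume that
$$p_{n_k-j}\to q_j\in P\qquad\text{for every }j\ge1.$$

**Step 3.** The points $x_{n_k}$ are approximate fixed points of $T$ and of every $S_{q_j}$.

We have $\|x_{n+1}-z\|\le\|x_n-z\|+\alpha_n\|u-z\|$. Since $\alpha_n\to0$ and $D$ is the upper limit, $d_{n_k-j}\to D$ for each $j$.

Fix $j\ge1$ and let $n=n_k-j$. The three vectors
$$x_n-z,\qquad Tx_n-z,\qquad S_{p_n}x_n-z$$
have norm at most $\sqrt{d_n}$. Up to an error tending to zero, $x_{n+1}-z$ is a convex combination of them with weights bounded away from zero. Its norm tends to $\sqrt D$. By uniform convexity, the differences of the three vectors tend to zero, and hence so does $x_{n+1}-x_n$.

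This holds for every $j$, so $x_{n_k-j}-x_{n_k}\to0$. Using (6), we obtain
$$Tx_{n_k}-x_{n_k}\to0,\qquad S_{q_j}x_{n_k}-x_{n_k}\to0\quad(j\ge1).\tag{14}$$

**Step 4.** The set $L=\{q_j:j\ge1\}$ is determining.

Every syndetic set contains $n_k-j$ for some fixed $j\ge1$ and infinitely many $k$. Thus (R1) gives $\mu_m\in Y(\overline L)$ for every $m$. By compactness, $\overline L$ meets every row. If $\overline L$ were an edge different from $P$, then (R2) would give $\operatorname{dist}(q_j,\overline L)>0$ for some $j$, which is impossible. Corollary 3.2 yields $F(L)=F(P)$.

**Step 5.** Put
$$V=\tfrac12T+\sum_{j\ge1}2^{-j-1}S_{q_j}.$$
By Lemma 2.3 and Step 4, $\operatorname{Fix}V=F$. The residuals in (14) are bounded by $2\|u-z\|$, so $Vx_{n_k}-x_{n_k}\to0$. Now (9) gives $\limsup h_{n_k}\le0$, contrary to $h_{n_k}\ge D/4$. Therefore $D=0$, and (a) holds. ∎

**Corollary 3.7.** *Suppose in addition that (C4) holds. Then the statements of Theorem 3.6 hold if and only if $(\mu_n)$ is constant and either $(\lambda_n)$ is constant or*
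$$\inf_n\lambda_n<\liminf_n\lambda_n\le\limsup_n\lambda_n<\sup_n\lambda_n.$$

**Proof.** Under (C4), the oscillation of $(p_n)$ on blocks of any fixed length tends to zero. So $(\mu_n)$ cannot return syndetically to small neighbourhoods of two different values, and (R1) holds exactly when it is constant.

In that case $P$ has one row, whose edges are its two endpoints. If they coincide, (R2) is vacuous. If they differ, then under (C4) condition (R2) says exactly that neither endpoint is a subsequential limit of $(p_n)$. ∎

For example, let $\mu_n=1$. The conclusion of [1, Theorem 3.1] holds for all admissible data with $F\neq\emptyset$ when $\lambda_n=2+(-1)^n/n$. When $\lambda_n=2+1/n$, it fails for some planar data and coefficients satisfying all the hypotheses of that theorem. Step 4 of the proof in [1] produces a solution of one limiting system, and Corollary 3.2 describes when that system implies the rest.
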